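# Fictitious Play and the Limits of Robust Global Learning with Payoff-Based Higher-Order Replicator Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Payoff-based higher-order replicator dynamics (RD) add the output of a payoff filter to the accumulated payoffs before applying the softmax mapping. This paper asks when a filter can deliver global convergence that survives errors in the observed payoffs. For matrix games with an isolated interior Nash equilibrium, we prove that this is possible if and only if continuous-time fictitious play reaches the equilibrium in finite time. First, if it does not, then under every stable filter, linear or not, some bounded error with vanishing time average drives play to the boundary. Second, if it does, then a scalar linear periodic filter designed for the game gives global convergence with finite $L_1$ and $L_2$ gains. This includes games in which no stable scalar linear time-invariant filter is even locally stabilizing. Finally, in every finite normal-form game and under every bounded filter, there are arbitrarily long horizons $T$ on which errors of total size $O(\sqrt T)$ keep play near pure profiles for all but $O(\sqrt T)$ time. This order is sharp in two-player zero-sum games with an interior equilibrium and finitely many RD rest points.

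## I. Introduction

In a population game, a learning rule converts payoffs into strategies, and the game closes the loop [1], [2]. Learning a Nash equilibrium is therefore a stabilization problem. As in other such problems, one wants convergence from distant initial conditions and tolerance to errors in the feedback signal.

Replicator dynamics (RD) integrate the payoffs and pass the resulting scores through the softmax mapping. Payoff-based higher-order RD place a filter in parallel with the integrator. The integrator keeps the interior rest points at exact Nash equilibria, a property called Nash stationarity. The filter can stabilize equilibria that RD fails to learn [3].

Recent work has clarified the local picture. For scalar linear time-invariant (LTI) filters, Abdelraouf, Gupta, and Shamma [4] obtain local convergence in contractive games from strict passivity, with global results for symmetric contractive matrices. In [5], they show that passivity is necessary for the local guarantee, and that a positive real eigenvalue of linearized RD defeats every stable strictly proper scalar filter. They avoid this obstruction by giving up Nash stationarity, and they propose robustness in contractive games as a next step. Toonsi and Shamma [6] show that every regular completely mixed equilibrium of a finite game is locally learnable, in some cases only with unstable filters. Two questions remain. In which games, contractive or not, can a stable filter achieve global and robust convergence? When this is impossible, how much payoff error can be tolerated?

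This paper makes three contributions. The first two concern matrix games with an isolated interior equilibrium, and together they answer the first question for that class.

First, if fictitious play does not converge in finite time, then errors with vanishing average defeat every stable filter (Section III). Second, if it does, then a game-dependent scalar linear periodic filter achieves global convergence with finite gain (Section IV). This filter preserves Nash stationarity and works even when the obstruction of [5] is present. Third, in finite normal-form games, errors of total size $O(\sqrt T)$ defeat every bounded filter at every non-pure equilibrium, along arbitrarily long horizons $T$. In two-player zero-sum games with an interior equilibrium and finitely many rest points, a first-order passive filter tolerates bounded errors of total size $o(\sqrt T)$ (Section V).

The link between time averages of first-order RD and fictitious play is due to [7], [8]; see [9] for recent results on their common cycles. Volume preservation is the classical obstruction to learning mixed equilibria with RD [2], [10], and noise pushes zero-sum RD toward the boundary [11]. Filters destroy volume preservation, so those results do not apply to them. For optimistic learning, [12] bounds regret under corrupted payoffs, which controls average play, and [13] studies slow convergence near the boundary without errors. Our results concern actual play and all filters at once. The scaling argument in Lemma 1 follows the fluid-limit method of [14], [15]. Periodic control [16] and the alternation of active and idle phases [17] are also established ideas.

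**Notation:** There are $K\ge1$ populations with disjoint strategy sets $S_1,\dots,S_K$, each of size at least two, and $n$ strategies in total. The product of their simplices is $X\subset\mathbb R^n$. Its tangent space is $\mathcal Z$, and $\Pi$ is the orthogonal projection onto $\mathcal Z$. The softmax mapping $\sigma$ acts on each population separately and is a Lipschitz diffeomorphism from $\mathcal Z$ onto $\operatorname{Int}X$. Its Jacobian is $Q(\sigma(z))$, where $Q(x)$ has diagonal blocks $\operatorname{diag}(x^k)-x^k(x^k)^\top$ and $0\preceq Q(x)\preceq I$. The best-response face is $\operatorname{BR}(z)=\arg\max_{x\in X}x^\top z$. Vector norms are Euclidean, and $C$ denotes a positive constant that may change from line to line.

## II. Preliminaries

*a) Games.* Only payoff differences within a population matter, so all payoffs and scores are projected onto $\mathcal Z$. A game is a continuously differentiable map $\mathcal G:X\to\mathcal Z$. Fix $P\ge1$ with $\|\mathcal G\|\le P$ on $X$. An interior point $x^*$ is a Nash equilibrium (NE) exactly when $\mathcal G(x^*)=0$, and we then write $z^*=\sigma^{-1}(x^*)\in\mathcal Z$.

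A *matrix game* has $\mathcal G(x)=Fx$, where $F=\Pi A$ for a payoff matrix $A$. This covers single-population, bimatrix, and polymatrix games. An interior NE of a matrix game is isolated exactly when $F$ is invertible on $\mathcal Z$.

A *finite game* is the mixed extension of a $K$-player normal-form game. Its $k$th payoff block does not depend on $x^k$.

A game is *contractive* if $(x-y)^\top(\mathcal G(x)-\mathcal G(y))\le0$ for all $x,y\in X$, and strictly contractive if equality forces $x=y$. The NE set of a contractive game is convex [18].

*b) Higher-order RD with payoff errors.* Let $f=\mathcal G\circ\sigma$, which is bounded and globally Lipschitz. Standard RD is $\dot z=f(z)$, with flow $\varphi_t$. Its *rest points* are the $x\in X$ with $Q(x)\mathcal G(x)=0$, that is, the points where the strategies used by each population earn equal payoffs. We study

$$
\dot r=p,\qquad m=\mathcal H[p],\qquad x=\sigma(r+m),\qquad p=\mathcal G(x)+w. \tag{1}
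$$

Here $w$ is the payoff error. The filter $\mathcal H$ is a causal map from bounded measurable $\mathcal Z$-valued signals to measurable ones, and its initial state is regarded as part of the map. A *trajectory* is a collection of signals satisfying (1). The error has *vanishing average* if $\int_0^T\|w\|\,dt=o(T)$.

**Definition 1 (Bounded and stable filters).** A filter is *bounded* if for each $P'$ there is $M$ such that $\|p\|_\infty\le P'$ implies $\|m\|_\infty\le M$. It is *stable* if, in addition, each $v\in\mathcal Z$ has a vector $\mu_v\in\mathcal Z$ with the following property. For all $P',\varepsilon>0$ there is $\tau$ such that, if $\|p\|_\infty\le P'$ and $p=v$ on $[t-\tau,t]$, then

$$
|(m(t)-\mu_v)_a-(m(t)-\mu_v)_{a'}|\le\varepsilon
$$

for all strategies $a,a'$ of one population with $v_a=v_{a'}$.

The filters $g(s)$ of [4], [5] are stable, with $\mu_v=g(0)v$. So are asymptotically stable matrix-valued LTI filters, and bounded nonlinear filters whose output settles uniformly under constant inputs.

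**Definition 2 (Scalar periodic filters).** A *scalar periodic filter* has the form $m(t)=\int_0^tg(t,s)p(s)\,ds$, where $g$ is bounded, measurable, and real-valued. For some $\Theta>0$, it satisfies $g(t+\Theta,s+\Theta)=g(t,s)$, and $g(t,s)=0$ when $t-s>\Theta$.

Such a filter is stable with $\mu_v=0$, and (1) has a unique trajectory for each $r(0)$ and bounded $w$. It is also Nash stationary. Indeed, for $w=0$, the initial score $z^*$ gives $x\equiv x^*$. Conversely, a constant $x$ makes $r$ bounded and hence forces $\mathcal G(x)=0$.

To construct errors, we will prescribe an input with $\|p\|_\infty\le P$ and set $w=p-\mathcal G(x)$. This always gives a trajectory with $\|w\|_\infty\le2P$. In particular, a constant input of norm $P$ moves $r$ by any vector $u$ in time $\|u\|/P$, with $\int\|w\|\le2\|u\|$. We call this a *transfer*.

*c) Fictitious play.* In a matrix game, continuous-time fictitious play (FP) updates beliefs by $(1+t)\dot y\in\operatorname{BR}(Fy)-y$. The scores $\rho=(1+t)Fy$ satisfy

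$$
\dot\rho=Fb,\qquad b\in\operatorname{BR}(\rho). \tag{2}
$$

An absolutely continuous solution $\rho:[0,\infty)\to\mathcal Z$ of (2) is called a *path*. Paths exist from every point and are $P$-Lipschitz. They are preserved by time shifts, by the rescalings $R\rho(t/R)$, and by locally uniform limits [19]. Since the derivative of a Lipschitz function vanishes almost everywhere on its zero set, for almost every $t$,

$$
\rho_a(t)=\rho_{a'}(t)\quad\Longrightarrow\quad\dot\rho_a(t)=\dot\rho_{a'}(t). \tag{3}
$$

**Definition 3 (Finite-time convergence).** FP *converges in finite time* if every path is zero from some time on.

If $x^*$ is an isolated interior NE, then $FX$ is a neighborhood of $0$ in $\mathcal Z$, so every path is a rescaled score trajectory of FP. Definition 3 then says that every belief trajectory equals $x^*$ from some time on.

**Lemma 1.** Consider a matrix game.

1. If FP does not converge in finite time, then some path satisfies $\inf_t\|\rho(t)\|>0$.
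2. If FP converges in finite time, then there is a Lipschitz, positive definite $V:\mathcal Z\to\mathbb R$, positively homogeneous of degree one and smooth away from $0$, with the following property. For each $M\ge0$ there is $c>0$ such that
$$
\nabla V(r)^\top f(r+m)\le-1\quad\text{whenever }V(r)\ge c,\ \|m\|\le M. \tag{4}
$$
3. FP converges in finite time if some $q\in\operatorname{Int}X$ satisfies $(q-b)^\top Fb>0$ at every boundary rest point $b$.

*Proof.* Suppose that every path has $\inf_t\|\rho(t)\|=0$. Then there is $L$ such that every path starting at norm $1$ reaches norm $1/2$ by time $L$. Otherwise, a limit of paths would have norm at least $1/2$ forever. By rescaling and iterating, every path hits $0$ by time $2L\|\rho(0)\|$. It cannot leave $0$, because the path restarted just after leaving would violate this bound. This proves part 1.

Under the hypothesis of part 2, the same argument gives $\|\rho(t)\|\le(1+2LP)\|\rho(0)\|$. Hence the origin is uniformly globally asymptotically stable for all solutions of (2). For an upper semicontinuous inclusion with nonempty compact convex values, this property yields a smooth, proper, positive definite function that strictly decreases along every admissible velocity away from $0$ [20, Theorem 1.2]. Call it $V_0$. Following [21], set

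$$
V(\rho)=\int_0^\infty\lambda^{-2}\chi(V_0(\lambda\rho))\,d\lambda,
$$

where $\chi$ is smooth, equals $0$ below $1$, equals $1$ above $2$, and has $\chi'>0$ in between. Then $V$ has the stated regularity and homogeneity. Since $\operatorname{BR}(\lambda\rho)=\operatorname{BR}(\rho)$, differentiation gives $\nabla V(\rho)^\top Fb<0$ for $\rho\ne0$ and $b\in\operatorname{BR}(\rho)$. By compactness of the unit sphere, we can scale $V$ so that this quantity is at most $-2$.

If (4) failed for every $c$, there would be violations $(r_j,m_j)$ with $\|r_j\|\to\infty$, $r_j/\|r_j\|\to\rho$, and $\sigma(r_j+m_j)\to b$. Then $b\in\operatorname{BR}(\rho)$ and $\nabla V(\rho)^\top Fb\ge-1$, a contradiction.

For part 3, the function $\max_{x\in X}(x-q)^\top\rho$ is positive definite on $\mathcal Z$. Its derivative along a path is $(b-q)^\top Fb$ almost everywhere. By (3), $b$ is a rest point, and it lies on the boundary when $\rho\ne0$. The boundary rest points form a compact set, so the function decreases at a uniform rate until $\rho=0$. Part 1 completes the proof. ∎

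The hypothesis of part 3 is Jansen's permanence condition [22]. With $q=x^*$, it holds in every strictly contractive matrix game with an interior NE.

## III. Finite-Time Fictitious Play as a Necessary Condition for Robust Learning

When scores are large, a bounded filter can only influence the choice among nearly tied strategies. That choice could still matter, since (2) may have many solutions. The first result shows that an error with vanishing average can take the choice away from the filter.

**Theorem 1.** Consider a matrix game in which FP does not converge in finite time. For every stable filter and every initial score, (1) has a trajectory whose error satisfies $\|w\|_\infty\le2P$ and has vanishing average, while

$$
\min_a x_a(t)\to0\qquad\text{as }t\to\infty.
$$

The proof uses the following shadowing property. Let $h=1/(2P)$.

**Lemma 2.** Fix a matrix game and a stable filter. For every $\varepsilon>0$ there is $R_\varepsilon$ such that the following holds. Let $\rho$ be a path with $\|\rho(0)\|=1$, let $R\ge R_\varepsilon$, and suppose that an input bounded by $P$ has brought $r$ to $R\rho(0)$. Then the input can be continued, still bounded by $P$, so that $r$ reaches $R\rho(h)$. The continuation lasts at least $hR/2$, and on it $\|r\|\ge R/4$ and $\int\|w\|\le\varepsilon R$.

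*Proof.* First fix one path and a small $\delta>0$. Note that $\|\rho\|\ge1/2$ on $[0,h]$. For almost every $t$, the velocity $v=\dot\rho(t)$ satisfies (2) and (3). For such $t$ and all sufficiently small $\ell>0$,

$$
\operatorname{BR}(\rho(t)+sv)=\operatorname{BR}(\rho(t)),\qquad
\|\rho(t+s)-\rho(t)-sv\|\le\delta s
$$

for $0\le s\le\ell$. By Vitali's covering theorem, finitely many disjoint intervals $[t_i,t_i+\ell_i]\subset[0,h]$ of this kind have total length at least $h-\delta$. List them in increasing order, and let $v_i=\dot\rho(t_i)$.

Choose $b_i$ in the relative interior of $\operatorname{BR}(\rho(t_i))$ with $\|Fb_i-v_i\|\le\delta$. Choose $u_i\in\mathcal Z$ so that, on the support of $b_i$, the vector $u_i+\mu_{v_i}$ equals $\log b_i$ up to a constant in each population. For each $i$ in turn, transfer the score to $R\rho(t_i)+u_i$ and hold $p=v_i$ for time $R\ell_i$. Finish with a transfer to $R\rho(h)$.

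During the $i$th hold,

$$
r+m=R(\rho(t_i)+sv_i)+u_i+m,\qquad 0\le s\le\ell_i.
$$

Since $m$ is bounded, the strategies outside the support of $b_i$ have weights that tend to zero uniformly as $R\to\infty$. On the support, the score differences within a population are those of $u_i+m$. By (3) and Definition 1, they approach those of $\log b_i$. Thus, for large $R$, we have $\|w\|=\|v_i-Fx\|\le2\delta$ after a transient whose length is bounded independently of $R$ and of the past input.

The transfers have total length at most $(h+P)\delta R+O(1)$. Hence $\int\|w\|\le C\delta R+O(1)$, where $C$ depends only on $P$. The score stays within $C\delta R+O(1)$ of $R\rho([0,h])$, and the holds last at least $(h-\delta)R$. Taking $\delta$ small and then $R$ large proves the claim for this path.

Finally, by the Arzelà–Ascoli theorem, the paths starting at norm $1$ have a finite $\delta$-net in the uniform norm on $[0,h]$. For an arbitrary path, use the construction for a nearby member of the net and add two transfers of length at most $\delta R$. This makes $R_\varepsilon$ independent of the path. ∎

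*Proof of Theorem 1.* By Lemma 1 and rescaling, some path has $\|\rho(t)\|\ge1$ for all $t$. Define

$$
t_1=0,\qquad t_{j+1}=t_j+h\|\rho(t_j)\|,\qquad R_j=j\|\rho(t_j)\|.
$$

Then $R_j\to\infty$ and $R_{j+1}\le3R_j$.

Transfer the score to $j_0\rho(t_{j_0})$ for a large $j_0$. In block $j\ge j_0$, apply Lemma 2 with $R=R_j$ to the path shifted by $t_j$ and rescaled to start at norm $1$. This moves the score from $j\rho(t_j)$ to $j\rho(t_{j+1})$, with tolerances $\varepsilon_j$ that can be chosen to tend to zero. End the block with a transfer to $(j+1)\rho(t_{j+1})$, which adds at most $3R_j/j$ to $\int\|w\|$.

Block $j$ lasts at least $hR_j/2$ and contributes $o(R_j)$ to $\int\|w\|$. Because $R_{j+1}\le3R_j$, the error has vanishing average, including at times inside blocks. Moreover, $\|r\|\ge R_j/4$ throughout block $j$. Thus $\|r+m\|\to\infty$, and $x(t)$ eventually stays outside every compact subset of $\operatorname{Int}X$. ∎

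**Example 1.** In some games no error is needed. Consider the rock–paper–scissors game

$$
F=\begin{bmatrix}0&-1&1\\1&0&-1\\-1&1&0\end{bmatrix}+\varepsilon\Pi,\qquad\varepsilon>0.
$$

With $g(s)=1/(s+1)$, the linearized poles solve $s(s+1)=\lambda(2s+1)$, where $\lambda=(\varepsilon\pm j\sqrt3)/3$. At $\varepsilon=0$, zero is not a root. Neither is any other $s$ with $\operatorname{Re}s\ge0$, since then $\operatorname{Re}(1/s+g(s))>0$ while $1/\lambda$ is imaginary. The uniform NE is therefore locally exponentially stable for small $\varepsilon$.

However, $-F$ is strictly contractive. Lemma 1 applied to $-F$ gives $\nabla V(r)^\top F\sigma(r+m)\ge1$ for large $r$ and bounded $m$. Hence, for every $\varepsilon>0$ and every bounded filter, all sufficiently large initial scores diverge even when $w=0$.

## IV. Robust Global Stabilization by Scalar Periodic Filters

Theorem 1 allows nonlinear filters that couple all strategies and populations. We now prove the converse with a linear filter that treats every payoff separately and identically.

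**Theorem 2.** Consider a matrix game with an isolated interior NE $x^*$, and suppose that FP converges in finite time. Then there are a scalar periodic filter and a constant $C$ such that

$$
\int_0^T\|x-x^*\|^q\,dt\le C\Big(\|r(0)-z^*\|+\int_0^T\|w\|^q\,dt\Big) \tag{5}
$$

for $q\in\{1,2\}$, every $T$, every $r(0)$, and every bounded $w$. If $w=0$, then $x(t)\to x^*$ from every initial score, and $\|x(t)-x^*\|\le Ce^{-t/C}\|r(0)-z^*\|$ for $r(0)$ near $z^*$.

The hypotheses of Theorem 2 are in force until the end of its proof. Take $V$ and $c$ from Lemma 1 with $M=0$. Then $V(z^*)<c$ and

$$
V(\varphi_t(z))\le\max\{c,V(z)-t\}. \tag{6}
$$

Let $B=\{V\le c+1\}$, a compact neighborhood of $z^*$, and let $d_B$ be its diameter.

A scalar filter can only add scalar multiples of past payoffs to the score. This leads to the explicit Runge–Kutta schemes

$$
\Phi_i(z)=z+\sum_{j<i}a_{ij}f(\Phi_j(z)),\qquad i=1,\dots,N, \tag{7}
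$$

with real constants $a_{ij}$. Let $\mathcal M$ be the set of all maps $\Phi_N$ obtained in this way. They are smooth and Lipschitz, and they fix $z^*$. Concatenating schemes shows that $\mathcal M$ is closed under composition, and that $\mathcal M-\mathrm{id}$ is a linear space containing $f\circ\Phi$ for every $\Phi\in\mathcal M$. In particular, $\mathcal M$ is closed under affine combinations.

The main step is that one scheme locates $z^*$ from all of $B$, whatever the behavior of RD inside $B$.

**Lemma 3.** For every $\eta>0$ there is $\Phi\in\mathcal M$ with $\|\Phi(z)-z^*\|\le\eta\|z-z^*\|$ for all $z\in B$.

*Proof.* We first show that each single point $z$ can be sent to $z^*$. The set $E=\{\Phi(z)-z:\Phi\in\mathcal M\}$ is a subspace with $f(z+E)\subset E$. Thus $\sigma$ maps $z+E$ into

$$
Y=\{x\in\operatorname{Int}X:Fx\in E\}.
$$

This set is convex and contains $x^*$. Since $F$ is invertible on $\mathcal Z$, it is relatively open in an affine space of dimension $\dim E$. The image $\sigma(z+E)$ is open in $Y$ by invariance of domain. It is closed in $Y$ because $\sigma:\mathcal Z\to\operatorname{Int}X$ is a homeomorphism. Hence it equals $Y$, and some $\Phi^z\in\mathcal M$ has $\Phi^z(z)=z^*$.

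Next, the Jacobian $J$ of $f$ at $z^*$ is invertible on $\mathcal Z$. Affine combinations of iterates of $\mathrm{id}+f$ realize the Jacobian $\pi(J)$ at $z^*$ for every real polynomial $\pi$ with $\pi(0)=1$. By the Cayley–Hamilton theorem, some $D\in\mathcal M$ has $\nabla D(z^*)=0$.

By (6) and the uniform convergence of Euler's method, every compact set is mapped into $B$ by some member of $\mathcal M$. Follow $D\circ\Phi^z$ by such a map for the set $D(\Phi^z(B))$. This gives $\Xi_z\in\mathcal M$ with

$$
\Xi_z(B)\subset B,\qquad \Xi_z(z)=z^*,\qquad\nabla\Xi_z(z^*)=0.
$$

Put $\Xi_0=\Xi_{z^*}$. Let $U_0\subset B$ be an open ball centered at $z^*$ on which $\Xi_0$ at least halves the distance to $z^*$. The open sets $\Xi_z^{-1}(U_0)$ cover $B$, so finitely many do. Denote their maps by $\Xi_1,\dots,\Xi_L$.

Choose a concentric ball $U\subset U_0$ on which all these maps at least halve the distance to $z^*$. Choose $k$ with $\Xi_0^k(U_0)\subset U$, and set $\Sigma_i=\Xi_0^k\circ\Xi_i$. Each $\Sigma_i$ maps $B$ into $B$ and at least halves the distance to $z^*$ on $U$. Each point of $B$ is sent into $U$ by some $\Sigma_i$.

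Let $\Phi\in\mathcal M$ be the average of all $L^{2\ell}$ compositions of $2\ell$ of these maps. View it as the expectation of a uniformly random composition. For any starting point in $B$, the probability of being outside $U$ after $\ell$ steps is at most $(1-1/L)^\ell$. Therefore

$$
\|\Phi(z)-z^*\|\le\big(2^{-\ell}+(1-1/L)^\ell\big)d_B\qquad\text{on }B.
$$

On $U$, we also have $\|\Phi(z)-z^*\|\le4^{-\ell}\|z-z^*\|$. Since $\|z-z^*\|$ is bounded below on $B\setminus U$, a large $\ell$ proves the claim. ∎

The filter must also move the integrator to $z^*$. It is essential that the time needed does not grow with the required accuracy.

**Lemma 4.** There is $T_1>0$ such that, for every $\eta>0$, some $\Psi\in\mathcal M$ satisfies

$$
\|z+T_1f(\Psi(z))-z^*\|\le\eta\|z-z^*\|\qquad\text{for all }z\in B.
$$

*Proof.* For small $v\in\mathcal Z$, let $\zeta(v)$ solve $f(\zeta)=v$, so that $\|\zeta(v)-z^*\|\le C\|v\|$. Let $D_v$ be the scheme $D$ above with $f$ replaced by $f-v$. It fixes $\zeta(v)$. By continuity, there are $\nu>0$ and a ball $U_1$ centered at $z^*$ such that $\|\nabla D_v\|\le1/2$ on $U_1$ whenever $\|v\|\le\nu$. Let $U_2$ be the concentric ball of one third the radius, and decrease $\nu$ so that $\zeta(v)\in U_2$. Set $T_1=2d_B/\nu$.

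Take $\Phi$ from Lemma 3 with accuracy at most $\min\{1,\eta/2\}$ and with $\Phi(B)\subset U_2$. Define

$$
v(z)=\frac{\Phi(z)-z}{T_1},\qquad \Psi(z)=D_{v(z)}^{\,k}(\Phi(z)).
$$

Since $v(\cdot)\in\mathcal M-\mathrm{id}$, every stage of this iteration lies in $\mathcal M$, and so does $\Psi$. For $z\in B$, we have $\|v(z)\|\le\nu$. The iterates therefore remain in $U_1$, and $\|\Psi(z)-\zeta(v(z))\|\le C2^{-k}\|z-z^*\|$. Finally,

$$
z+T_1f(\Psi(z))-z^*=\Phi(z)-z^*+T_1\big[f(\Psi(z))-f(\zeta(v(z)))\big].
$$

A large $k$ completes the proof. ∎

*Proof of Theorem 2.* With $T_1$ from Lemma 4, set

$$
T_2=1+\operatorname{Lip}(V)P(T_1+1),\qquad\eta=\tfrac14e^{-\operatorname{Lip}(f)T_2}.
$$

Take the corresponding $\Psi=\Phi_N$, with coefficients $a_{ij}$ as in (7). Choose $0<\delta\le1/N$ such that $\delta\sum_{i<N}\|f(\Phi_i(z))\|\le\eta\|z-z^*\|$ for all $z$.

One period consists of intervals $I_1,\dots,I_{N-1}$ of length $\delta$, an interval $I_N$ of length $T_1$, and an idle interval of length $T_2$. Measuring time from the start of the period, define

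$$
m(t)=-\int_0^tp\,ds+\sum_{j<i}\frac{a_{ij}}{\delta}\int_{I_j}p\,ds\qquad(t\in I_i),
$$

and let $m=0$ on the idle interval. This is a scalar periodic filter.

Suppose that $w=0$ and that the period starts at $r=z$. By induction, $r+m=\Phi_i(z)$ on $I_i$. The period map is therefore

$$
\Gamma(z)=\varphi_{T_2}\Big(z+\delta\sum_{i<N}f(\Phi_i(z))+T_1f(\Psi(z))\Big).
$$

Before the idle interval, $r$ moves by at most $P(T_1+1)$, however large the coefficients are. Thus (6) and the choices of $T_2,\eta,\delta$ give

$$
V(\Gamma(z))\le\max\{c,V(z)-1\}\ \text{ on }\mathcal Z,\qquad
\|\Gamma(z)-z^*\|\le\tfrac12\|z-z^*\|\ \text{ on }B. \tag{8}
$$

Now allow errors. Let $r_j$ be the score at the start of period $j$, and let $\omega_j$ be the integral of $\|w\|$ over that period. Put $\theta(z)=\min\{\|z-z^*\|,d_B\}$. Within a period, (1) is a Volterra equation with a bounded kernel and a globally Lipschitz nonlinearity. Gronwall's inequality and the boundedness of $X$ give

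$$
\|r_{j+1}-\Gamma(r_j)\|\le C\omega_j,\qquad
\|x(t)-x^*\|\le C(\theta(r_j)+\omega_j) \tag{9}
$$

for $t$ in period $j$. Together, (8) and (9) prove the claims for $w=0$.

To prove (5), consider the Lipschitz function

$$
\Lambda=\theta+2d_B\max\{V-c,0\},
$$

which vanishes at $z^*$. By (8), $\Lambda(\Gamma(z))\le\theta(z)/2$ on $B$, and $\Lambda(\Gamma(z))\le\Lambda(z)-d_B$ outside $B$. Writing $\Lambda_j=\Lambda(r_j)$, we obtain

$$
\Lambda_{j+1}\le\Lambda_j-\tfrac12\theta(r_j)+C\omega_j. \tag{10}
$$

By causality, we may set $w=0$ after time $T$. Summing (10) and using (9) proves (5) for $q=1$.

For $q=2$, let $\lambda_j=\min\{\Lambda_j,1\}$. There is $\kappa\in(0,1/2]$ with $2\kappa\lambda_j\le\theta(r_j)\le C\lambda_j$. Let $\psi(u)=u^2$ on $[0,1]$ and $\psi(u)=2u-1$ for $u>1$. This function is increasing and has a $2$-Lipschitz derivative, so (10) gives

$$
\psi(\Lambda_{j+1})-\psi(\Lambda_j)\le2\lambda_j(C\omega_j-\kappa\lambda_j)+(C\omega_j-\kappa\lambda_j)^2\le-\kappa\lambda_j^2+C'\omega_j^2.
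$$

Sum over $j$ and use $\psi(\Lambda_0)\le2\Lambda_0$. Then (9) and the Cauchy–Schwarz inequality prove (5). ∎

Combining the two theorems gives the characterization.

**Corollary 1.** For a matrix game with an isolated interior NE $x^*$, the following are equivalent.

1. FP converges in finite time.
2. Some scalar periodic filter has all the properties in Theorem 2.
3. Some stable filter has finite $L_2$ gain, meaning that (5) holds with $q=2$.
4. For some stable filter and some initial score, $x^*$ is a limit point of $x(t)$ along every trajectory whose error is bounded and has vanishing average.

*Proof.* Theorem 2 gives $1\Rightarrow2$, and $2\Rightarrow3$ is immediate. A bounded error with vanishing average has vanishing mean square, so $3\Rightarrow4$. Theorem 1 gives $4\Rightarrow1$. ∎

**Example 2.** Periodic filters cannot be replaced by scalar LTI filters in Theorem 2. Consider one population with

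$$
A=\begin{bmatrix}0&0&0&0&0\\9&-1&-4&-4&0\\9&-4&-1&0&-4\\0&1&0&-1&0\\0&0&1&0&-1\end{bmatrix}.
$$

The only interior NE is $x^*=\frac15\mathbf 1$. The vector $u=(0,2,-2,1,-1)^\top\in\mathcal Z$ satisfies $Au=u$, so $Q(x^*)F$ has the eigenvalue $1/5$. By [5, Theorem 2], a positive real eigenvalue prevents local asymptotic stability under every asymptotically stable, strictly proper, rational scalar $g(s)$.

We check part 3 of Lemma 1 with $q=(1-10\delta,\delta,\delta,4\delta,4\delta)^\top$. Here

$$
(q-b)^\top Ab=\delta\,\ell(b)-b^\top Ab,\qquad\ell(b)=(0,1,1,4,4)Ab.
$$

If $b_1=0$, then $b^\top Ab\le-\|b\|^2\le-1/4$. If $b$ is a boundary rest point with $b_1>0$, then $b^\top Ab=0$. Up to scaling and the symmetry $(2\,3)(4\,5)$, these points are

$$
(1,0,0,0,0),\quad(1,9,0,0,0),\quad(5,9,0,9,0),\quad(5,9,9,0,0),
$$

with $\ell=18,9,9,72$. The condition therefore holds for small $\delta>0$. By Theorem 2, a scalar periodic filter stabilizes $x^*$ globally and with finite gain, while preserving Nash stationarity.

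**Remark 1.** The bound (5) also covers uncertainty in the game. If the true game $\mathcal G'$ satisfies $\|\mathcal G'(x)-Fx\|\le\varepsilon$ on $X$, then the long-run average of $\|x-x^*\|$ is at most $C\varepsilon$. The filter itself is designed from $F$, and the proof gives no useful bound on its order or coefficients.

## V. Robustness Limitations in Finite Games

We now show that no bounded filter satisfies (5) in a finite game, and we determine the order of the error that defeats it. Let

$$
\iota(x)=\sum_{k=1}^K\Big(1-\max_{a\in S_k}x_a\Big),
$$

which vanishes exactly at pure profiles.

**Theorem 3.** Fix a finite game, a bounded filter, and an initial score. There is $C$ such that, for infinitely many integers $T$, some trajectory of (1) with $\|w\|_\infty\le2P$ satisfies

$$
\int_0^T\big(\|w\|+\iota(x)\big)\,dt\le C\sqrt T.
$$

For every integer $T\ge2$, the same holds with $C\sqrt{T\log T}$ on the right. The trajectory may depend on $T$.

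*Proof.* Define

$$
\beta(y)=\sum_{\{a,a'\}}e^{-|y_a-y_{a'}|},
$$

where the sum runs over pairs of distinct strategies of the same player. Let $M$ bound the filter output for inputs bounded by $P$. If $e$ is a vertex of $\operatorname{BR}(r)$, then both $\sigma(r)$ and $\sigma(r+m)$ are within $2e^{2M}\beta(r)$ of that vertex. Hence, while the prescribed input is $p=f(r)$,

$$
\|w\|+\iota(x)\le C\beta(r). \tag{11}
$$

A *broken orbit* is a finite sequence of jumps and arcs of $\varphi$, starting at $r(0)$. Its cost is the total length of its jumps plus the integral of $\beta$ along its arcs. Let $W(t,y)$ be the infimum of the costs of broken orbits that end at $y$ and have total flow time $t$. Put $W_*(t)=\inf_yW(t,y)$.

Implement each jump by a transfer, which only adds time. By (11), some trajectory has $\int_0^T(\|w\|+\iota(x))\le C(W_*(T)+1)$. It remains to bound $W_*$.

The function $W(t,\cdot)$ is nonnegative and $1$-Lipschitz. Moreover, $W(0,y)=\|y-r(0)\|$ and $W(t,y)\ge\|y-r(0)\|-Pt$. Score differences change by at most $2P$ in unit time, so

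$$
W(t+1,\varphi_1(y))\le W(t,y)+e^{2P}\beta(y). \tag{12}
$$

For $R\ge1$, define

$$
Z(t,R)=\int_{\mathcal Z}e^{-W(t,y)/R}\,dy.
$$

With $d=\dim\mathcal Z$, we have $Z(0,R)\ge R^d/C$ and $Z(t,R)\le C(t+R)^d$.

The mean of $\beta$ under the density $e^{-W/R}/Z$ is at most $n^2/R$. To see this, fix a pair $a,a'$. Restrict the density to a line parallel to $e_a-e_{a'}$, parametrized by $u=y_a-y_{a'}$. The restriction $\phi$ satisfies $\phi(u')\ge\phi(u)e^{-|u-u'|/R}$. Therefore

$$
\int e^{-|u|}\phi(u)\,du\le2\sup\phi\le\frac1R\int\phi(u)\,du.
$$

Integrating over the lines and summing over the pairs proves the claim.

In a finite game, the diagonal blocks of $\nabla f$ vanish, so $\varphi_1$ preserves volume. A change of variables, (12), and Jensen's inequality give

$$
Z(t+1,R)\ge e^{-\kappa/R^2}Z(t,R),\qquad\kappa=n^2e^{2P}. \tag{13}
$$

Directly from the definition,

$$
Z(t,2R)\ge e^{W_*(t)/(2R)}Z(t,R). \tag{14}
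$$

For $1\le R\le T$, these inequalities imply

$$
\frac{W_*(T)}{2R}\le\frac{\kappa T}{R^2}+\log\frac{Z(T,2R)}{Z(0,R)}\le\frac{\kappa T}{R^2}+C\log T.
$$

The choice $R=\sqrt{T/\log T}$ proves the bound for all $T\ge2$.

To remove the logarithm, let $Z_j=Z(4^j,2^j)$. By (13) and (14),

$$
\log Z_{j+1}\ge\log Z_j-\kappa+2^{-j-1}W_*(4^j).
$$

Since $\log Z_J\le CJ$, summation gives $\sum_{j<J}2^{-j}W_*(4^j)\le CJ$ for every $J\ge1$. Thus $W_*(4^j)\le2C\,2^j$ for at least half of the indices $j<J$. ∎

Along the horizons of the first bound, play spends only $O(\sqrt T)$ time in a small neighborhood of any non-pure equilibrium. For bimatrix and polymatrix games with an isolated interior NE, all four statements of Corollary 1 therefore fail.

The next result gives the matching guarantee. It uses the passive filter $g(s)=1/(s+1)$, which yields a form of anticipatory RD [3].

**Theorem 4.** Consider a contractive game with an interior NE $x^*$ and finitely many rest points. Let the filter be $\dot m=p-m$ with $m(0)=0$. For all $\varepsilon,\bar w>0$ there is $C$ such that, for every $T$, every trajectory with $\|w\|_\infty\le\bar w$ satisfies

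$$
\big|\{t\le T:\|x(t)-x^*\|>\varepsilon\}\big|\le CE^2,\qquad E=1+\|r(0)\|+\int_0^T\|w\|\,dt.
$$

*Proof.* We have $\|m\|\le P+\bar w$. Let $y=\sigma(r-m)$, so that $\dot y=Q(y)m$, and define $\alpha,\gamma\ge0$ by

$$
\alpha^2=m^\top Q(y)m,\qquad\gamma^2=\mathcal G(y)^\top Q(y)\mathcal G(y).
$$

The quadratic form of $Q$ is a sum of variances. Along the segment from $r-m$ to $r+m$, the softmax weights change by bounded factors, and hence so does this form. It follows that

$$
\|x-y\|\le C\alpha,\qquad(x-y)^\top m\ge\alpha^2/C.
$$

Let $H(z)=\sum_k\log\sum_{a\in S_k}e^{z_a}-x^{*\top}z$. On $\mathcal Z$, it satisfies $\|z\|/C\le H(z)\le C(1+\|z\|)$. Contractiveness gives

$$
\frac{d}{dt}\big[H(r+m)+H(r-m)\big]=2(x-x^*)^\top p-(x-y)^\top m\le C\|w\|-\alpha^2/C.
$$

Consequently,

$$
\sup_{[0,T]}\|r\|\le CE,\qquad\int_0^T\alpha^2\,dt\le CE. \tag{15}
$$

Next, the bounded quantity $m^\top Q(y)\mathcal G(y)$ has derivative

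$$
\dot m^\top Q(y)\mathcal G(y)+m^\top Q(y)\nabla\mathcal G(y)Q(y)m+\sum_ay_a\tilde m_a^2\,\tilde{\mathcal G}_a(y),
$$

where a tilde denotes subtraction of the $y$-mean in each population. The last two terms are $O(\alpha^2)$. Since $\dot m=\mathcal G(x)+w-m$, the first is at least $\gamma^2-C\alpha\gamma-C\|w\|$. Integrating and using (15) gives

$$
\int_0^T\gamma^2\,dt\le CE. \tag{16}
$$

Every rest point $\hat x\ne x^*$ has $\mathcal G(\hat x)\ne0$. Otherwise, convexity of the NE set would give infinitely many rest points. Choose $\eta\le\varepsilon/4$ and $c_0>0$ so that the closed $2\eta$-balls around the rest points are disjoint, and $\mathcal G(\hat x)^\top\mathcal G(\cdot)\ge c_0$ on the ball around each $\hat x\ne x^*$. Outside the open $\eta$-balls, $\gamma$ is bounded below. By (16), $y$ spends at most $CE$ time there.

Say that a *visit* begins when $y$ comes within $\eta$ of a rest point and ends when its distance from that point reaches $2\eta$. Since $\dot y$ is bounded, each completed visit spends at least $\eta/C$ time outside the $\eta$-balls. There are therefore at most $CE$ visits in $[0,T]$.

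During a visit to $\hat x\ne x^*$,

$$
\mathcal G(\hat x)^\top\dot r\ge c_0-C\alpha-C\|w\|\ge\tfrac12c_0-C\alpha^2-C\|w\|.
$$

By (15), such a visit lasts at most $CE$. These visits therefore take at most $CE^2$ time in total. During visits to $x^*$, we have $\|x-x^*\|\le\varepsilon/2+C\alpha$. By (15), this exceeds $\varepsilon$ for at most $CE$ time. Adding the three contributions proves the claim. ∎

**Remark 2.** Theorems 3 and 4 both apply to two-player zero-sum games with an interior NE and finitely many rest points, such as matching pennies. In these games, anticipatory RD stays near equilibrium for all but $o(T)$ time under bounded errors of total size $o(\sqrt T)$. No bounded filter has this guarantee for all bounded errors of total size $O(\sqrt T)$. Thus a first-order passive filter already attains the best possible order of robustness.

## VI. Conclusion

For matrix games with an isolated interior equilibrium, a stable payoff filter can achieve robust global learning exactly when fictitious play converges in finite time. Scalar linear periodic filters attain this limit and preserve Nash stationarity, while scalar LTI filters do not always attain it. In finite normal-form games, no bounded filter learns a non-pure equilibrium with finite gain. Errors of order $\sqrt T$ suffice to prevent it, and this order is sharp in the zero-sum games of Remark 2.

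It remains open whether matrix-valued LTI filters attain the limit in Corollary 1, and how the characterization extends to nonlinear games and boundary equilibria. The errors in Theorems 1 and 3 are worst-case signals, so the corresponding limits under random noise also remain to be determined.
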